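# Relative Errors of Lag-Weighted Variance Estimators and the Shape of the Design Region

Claude

*Autonomous unpublished manuscript*

*Many difference-based estimators of the error variance average squared differences of responses with nonrandom weights that depend only on the lag between two design points. We find the smallest worst-case relative error in this class, for i.i.d. errors with a finite fourth moment. For the equidistant design on an interval and Lipschitz means it has order $n^{-1/2}$, with an exact constant below that of the Tong–Wang estimator. For a uniform random design and $r$-Hölder means we obtain its exact order on the $d$-dimensional cube and ball, under two conventions for handling the random normalizer. The two answers differ. For smooth means the order is $n^{-1/2}(\log n)^{d-1}$ on the cube and $n^{-1/(d+1)}$ on the ball. Asymptotic efficiency is attainable exactly when $r>d/4$ on the cube, and exactly when $r>\max(d/4,d/2-2)$ on the ball. From dimension nine on, the shape of the region can therefore decide whether this class contains a root-$n$ estimator.*

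**Keywords** Asymptotic efficiency; Boundary effect; Difference-based estimator; Hyperbolic cross; Nonparametric regression; Variogram.

**Mathematics Subject Classification** Primary 62G08; Secondary 62G20.

## 1. Introduction

Suppose that the observations satisfy

$$Y_i=g(X_i)+\epsilon_i,\qquad 1\le i\le n, \tag{1}$$

where the design points lie in $\Omega\subset\mathbb R^d$ and $g$ is unknown. The errors are i.i.d. and independent of the design, with mean zero, variance $\sigma^2$, and $0<V=\mathrm{var}(\epsilon^2)<\infty$. One can estimate $\sigma^2$ without fitting $g$ by

$$\tilde\sigma_w^2=\frac1{2W}\sum_{i\ne j}w_{ij}(Y_i-Y_j)^2,\qquad W=\sum_{i\ne j}w_{ij}. \tag{2}$$

The benchmark for the mean squared error is $V/n$. The *relative error* over a class $\mathcal G$ of mean functions is

$$R(w)=\sup_{g\in\mathcal G}\frac{n\,\mathrm{MSE}}{V}-1. \tag{3}$$

We call the weights *lag weights* if $w_{ij}=w(X_i-X_j)$ for a nonrandom even function $w$. This function may depend on $n$, change sign, and give weight to distant pairs. On an equidistant design these estimators are the linear combinations, with coefficients summing to one, of the values of the empirical variogram.

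Tong et al. (2008) proposed (2) with kernel weights $K_h(X_i-X_j)$ because of their simplicity. For a mean with $r$ derivatives on an interval they gave the relative error $n^{-(2r-1)/(2r+1)}$. Their derivation switches to boundary kernels near the end points, after which the weights are no longer lag weights. This raises a question that does not seem to have been asked. How small can the relative error be if the weights really depend on the lag alone?

We answer it for the equidistant design on an interval with Lipschitz means, and for uniform random designs on the cube and the ball with Hölder means. The lower bounds hold for all lag weights and are attained by explicit ones. They show that the boundary sets a limit which extra smoothness cannot remove, and that the limit depends on the shape of the boundary. In high dimensions the boundary can also change the first-order rate of convergence.

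Section 2 reviews earlier work. Section 3 states the main results, Sec. 4 compares them with other choices of weights, and Sec. 5 contains the proofs.

## 2. Existing Estimators

### 2.1. *Combinations of Lag-$k$ Rice Estimators*

Let $X_i=i/n$. The estimator of Rice (1984) uses the lag $1/n$ only. Tong and Wang (2005) regress the lag-$k$ Rice estimators on $k^2$ and take the intercept. With the best bandwidth and a twice differentiable mean, their estimator has

$$\mathrm{MSE}=\frac Vn+\frac{\sqrt{567}}{28}\,\sigma^2V^{1/2}n^{-3/2}+o(n^{-3/2}); \tag{4}$$

see also Tong et al. (2013). Hao et al. (2023) use circular lags, which pair the two ends of the sample. They develop a minimax theory for unbiased combinations of these statistics when the mean is piecewise constant. We borrow the pairing of the two ends in Theorem 3.1.

### 2.2. *Covariate-Matched U-Statistics*

Müller et al. (2003) obtained asymptotic efficiency for (2) with weights normalized by a density estimate. Tong et al. (2008) dropped this normalization. Shen et al. (2020) used kernel weights to attain the minimax first-order rate under a univariate random design, and gave multivariate upper bounds for smoothness at most one.

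Aronow and Lopatto (2026) and Dobriban et al. (2026) study the loss caused in high dimensions by a rough, unknown design density. The loss found here has a different source, since our design density is constant.

### 2.3. *Residual-Based and Projection Estimators*

For $s>0$ write

$$\rho_n(s)=n^{-(2s-d)/(2s+d)}.$$

This is the order of the relative error obtained by balancing a bias $h^s$ against an extra variance $(n^2h^d)^{-1}$. For $d=1$, the rate of Tong et al. (2008) is $\rho_n(r)$, and the residual-based estimator of Hall and Marron (1990) attains $\rho_n(2r)$. The doubling of the bias exponent is familiar from quadratic functionals. It is obtained with projection kernels by Robins et al. (2008), and with convolution kernels on the whole line by Giné and Nickl (2008).

## 3. Optimal Lag Weights

### 3.1. *Equidistant Design*

Let $X_i=i/n$ and $w_k=w(k/n)$, and assume $W\neq0$. Let $\mathcal G$ consist of the functions on $[0,1]$ with Lipschitz constant at most $L>0$. Put

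$$V_L=\Big(\frac1V+\frac1{4\sigma^2L^2}\Big)^{-1}.$$

**Theorem 3.1.** *With the infimum taken over all lag weights,*

$$\inf_w\sup_{g\in\mathcal G}\mathrm{MSE}(\tilde\sigma_w^2)=\frac Vn+\sigma^2(V_L/2)^{1/2}n^{-3/2}+o(n^{-3/2}). \tag{5}$$

*The lower bound holds for the single function $g(x)=Lx$. Let $m=\lfloor n^{3/5}\rfloor$, $p_n=\sigma^{-2}(V_L/2n)^{1/2}$ and $\vartheta=V/(V+4\sigma^2L^2)$. The bound is attained by*

$$w_k=p_n(1-p_n)^{k-1},\quad w_{n-k}=\vartheta w_k\quad(1\le k<m),\qquad w_{n-m}=-\frac1m\sum_{k<m}kw_{n-k}, \tag{6}$$

*with all other weights equal to zero.*

Since $V_L<V$, the coefficient in (5) is less than $0.708\,\sigma^2V^{1/2}$, against $0.850\,\sigma^2V^{1/2}$ in (4). Like the optimal bandwidth behind (4), the weights (6) involve unknown constants. The theorem also shows that for $r\ge2$ the rate $n^{-(2r-1)/(2r+1)}$ cannot be reached without boundary kernels, even for a straight line.

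### 3.2. *Random Design*

Let the $X_i$ be i.i.d. and uniform on $\Omega$. For $r>0$, let $\|\cdot\|_r$ be the usual Hölder norm on $\Omega$, in which the derivatives of order $\lceil r\rceil-1$ have exponent $r-\lceil r\rceil+1$. Take $\mathcal G=\{g:\|g\|_r\le L\}$ with $L>0$. We consider all weights with $Ew_{12}^2<\infty$ and $Ew_{12}\ne0$.

With signed weights, $W$ can be close to zero, and the ratio (2) need not have moments. We therefore let MSE in (3) denote either of

$$M_0=E\Big(\frac{W}{EW}\tilde\sigma_w^2-\sigma^2\Big)^2,\qquad M_1=\frac{E\{W^2(\tilde\sigma_w^2-\sigma^2)^2\}}{E(W^2)}, \tag{7}$$

where $W\tilde\sigma_w^2$ always means half the sum in (2). The first is the ordinary MSE of the U-statistic obtained by replacing $W$ with $EW$. The second is the conditional MSE of (2) given the design, averaged with weight $W^2$. For a fixed design both equal the ordinary MSE. All results below hold for both. The constants in $\asymp$ do not depend on $n$ or $w$.

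Fix an integer $M>\max(2r,1)$. Fix a smooth $K$ with compact support in $(0,1)$ such that $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le M+1$.

For the cube we use the tensor construction of Smolyak (1963). Put $K_k(t)=2^{k-1}K(2^k|t|)$, $\Delta_0=K_0$, and $\Delta_k=K_k-K_{k-1}$ for $k\ge1$. For a vector $\mathbf k$ of $d$ nonnegative integers, put $\Delta_{\mathbf k}(z)=\prod_i\Delta_{k_i}(z_i)$ and $|\mathbf k|=\sum_ik_i$. Define

$$w=\sum_{\mathbf k\in\Lambda}\Delta_{\mathbf k},\qquad \Lambda=\{\mathbf k:\max_ik_i\le J\}\cup\{\mathbf k:|\mathbf k|\le Q\}, \tag{8}$$

where

$$J=\Big\lceil\frac{2\log_2n}{4\min(r,3d/4)+d}\Big\rceil,\qquad Q=\Big\lceil\max\Big\{\frac{\log_2n}2,\Big(d-\frac18\Big)J\Big\}\Big\rceil.$$

The first part of $\Lambda$ gives an ordinary product kernel. The second is a hyperbolic cross. It brings in pairs that are very close in some coordinates and far apart in others.

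**Theorem 3.2.** *Let $\Omega=[0,1]^d$, $d\ge1$ and $r>0$. With the infimum taken over lag weights,*

$$\inf_wR(w)\asymp\rho_n(2r)+n^{-1/2}(\log n)^{d-1}.$$

*The weights* (8) *attain this order.*

**Theorem 3.3.** *Let $\Omega$ be the unit ball, $d\ge2$, $r>0$ and $s=\min(2r,r+2)$. With the infimum taken over lag weights,*

$$\inf_wR(w)\asymp\rho_n(s)+n^{-1/(d+1)}.$$

*The weights $w(z)=|z|^{1-d}K(|z|/h)$ with $h=\min\{n^{-2/(2s+d)},n^{-1/(d+1)}\}$ attain this order.*

**Corollary 3.4.** *In the setting of these two theorems, lag weights with $R(w)\to0$ exist if and only if $r>d/4$ on the cube, and if and only if $r>\max(d/4,d/2-2)$ on the ball. For such weights and $g\in\mathcal G$,*

$$\tilde\sigma_w^2=\frac1n\sum_{i=1}^n\epsilon_i^2+o_p(n^{-1/2}).$$

*On the ball with $d\ge9$ and $d/4<r<d/2-2$, the smallest worst-case MSE of lag weights has order $n^{-(4r+8)/(2r+4+d)}$, which is larger than $n^{-1}$.*

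For example, let $d=16$ and $r=5$. On the cube the weights (8) are asymptotically efficient. On the ball no lag weights have a worst-case MSE of smaller order than $n^{-14/15}$.

## 4. Comparison with Other Weights

The advantage of the cube is lost by every fixed, bounded, compactly supported kernel with a single shrinking bandwidth.

**Proposition 4.1.** *Let $\Omega=[0,1]^d$ with $d\ge2$, in the setting of Sec.* 3.2*. Let $w(z)=F(z/h)$ with $h\to0$, where $F$ is fixed, even, bounded and compactly supported, and $\int F\ne0$. Then $R(w)\ge c\{\rho_n(s)+n^{-1/(d+1)}\}$ for some $c>0$ and all large $n$, where $s=\min(2r,r+2)$.*

The boundary terms disappear if the weights may depend on both points of a pair. The following benchmark uses the standard projection construction, as in Robins et al. (2008).

**Proposition 4.2.** *In the setting of Sec.* 3.2*, let $w_{ij}=\Pi(X_i,X_j)$, where $\Pi$ is the kernel of the orthogonal projection in $L^2(\Omega)$ onto polynomials of degree at most $\lceil n^{2/(4r+d)}\rceil$. Then $R(w)=O\{\rho_n(2r)\}$ on both the cube and the ball.*

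Tong et al. (2008) suggested that difference-based estimators miss the Hall–Marron rate because they do not estimate the mean. For uniform designs, the form (2) by itself costs nothing, whereas dependence on the lag alone has the cost given in Sec. 3.

Uniformity of the design matters. If the design has a continuous density $f$ and $g=0$, the first Hoeffding projection for kernel weights gives the variance $V\int f^3/(\int f^2)^2$ in the limit. This exceeds $V$ unless $f$ is constant. The efficiency statement in Theorem 3.3 of Tong et al. (2008) therefore requires a uniform design.

Our lower bounds concern lag weights, not all estimators. We do not treat data-driven weights, other regions, or the unweighted MSE of the ratio (2) under random design.

## 5. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $w$, $h$ or $g$.

**Proof of Theorem 3.1.** Scale the weights so that $\sum_{k<n}(1-k/n)w_k=1$, that is, $W=2n$. Write $g_i=g(i/n)$ and

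$$a_i=\frac12\sum_{j\ne i}w_{|i-j|},\qquad \ell_i=\frac12\sum_{j\ne i}w_{|i-j|}(g_i-g_j),\qquad \Gamma=\sum_{k<n}\Big(1-\frac kn\Big)w_k^2.$$

The bias is $b=(2n)^{-1}\sum_kw_k\sum_i(g_{i+k}-g_i)^2$, and

$$\tilde\sigma_w^2-\sigma^2=b+\frac1n\sum_i\{(\epsilon_i^2-\sigma^2)a_i+2\epsilon_i\ell_i\}-\frac1{2n}\sum_{i\ne j}w_{|i-j|}\epsilon_i\epsilon_j.$$

Since $\sum a_i=n$ and $\sum\ell_i=0$, we get the following version of the MSE formula of Dette et al. (1998):

$$n\,\mathrm{MSE}-V=nb^2+\sigma^4\Gamma+\frac1n\sum_i\{V(a_i-1)^2+4\sigma^2\ell_i^2+4E(\epsilon^3)(a_i-1)\ell_i\}. \tag{9}$$

*Lower bound.* Take $g(x)=Lx$. Then $a_{n+1-i}=a_i$ and $\ell_{n+1-i}=-\ell_i$, so the skewness terms cancel. We may assume that (9) is $O(n^{-1/2})$, and hence that $\Gamma=O(n^{-1/2})$.

Put $A_i=1-\sum_{k<i}w_k$. For $i\le m$ we have

$$a_i-1=-A_i+\frac12\sum_{k=i}^{n-i}w_k,\qquad \ell_i=-\frac L2\sum_{k=i}^{n-i}\frac knw_k.$$

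The normalization then gives

$$a_i-1+\frac{\ell_i}L=-\frac{A_i}2+e_i,\qquad 2e_i=\sum_{k<i}\frac knw_k-\sum_{k>n-i}\Big(1-\frac kn\Big)w_k.$$

By Cauchy–Schwarz, $|e_i|\le2i(\Gamma/n)^{1/2}$, so $n^{-1}\sum_{i\le m}e_i^2=O(n^{-7/10})$. The same inequality gives $V(a_i-1)^2+4\sigma^2\ell_i^2\ge V_L(a_i-1+\ell_i/L)^2$. Counting both ends of the interval, (9) is at least

$$\{1-o(1)\}\Big\{\frac{V_L}{2n}\sum_{i\le m}A_i^2+\sigma^4\sum_{i<m}w_i^2\Big\}-o(n^{-1/2}).$$

In particular $\sum_{i\le m}A_i^2=O(n^{1/2})$, so $A_{i_0}=o(1)$ for some $i_0\le m$. Since $A_1=1$ and $A_i-A_{i+1}=w_i$,

$$1-o(1)=\sum_{i<i_0}w_i(A_i+A_{i+1})\le2\Big(\sum_{i\le m}A_i^2\Big)^{1/2}\Big(\sum_{i<m}w_i^2\Big)^{1/2}.$$

By the arithmetic–geometric mean inequality, (9) is at least $\{1-o(1)\}\sigma^2(V_L/2n)^{1/2}$.

*Upper bound.* For (6) we have $\sum_{k\le m}kw_{n-k}=0$, $w_{n-m}=O(n^{-1/10})$ and $W/2n=1+O(n^{-1/2})$. Put $\delta_g=g(1)-g(0)$. For $i\le m$, uniformly over $\mathcal G$ and up to errors $O(n^{-1/10})$,

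$$a_i-1=a_{n+1-i}-1=-\tfrac12(1-\vartheta)(1-p_n)^{i-1},\qquad \ell_i=-\ell_{n+1-i}=-\tfrac12\vartheta\delta_g(1-p_n)^{i-1}.$$

For $m<i\le n-m$, both $a_i-1$ and $\ell_i$ are $O(n^{-1/2})$. These errors have mean square $O(n^{-3/5})$ over $1\le i\le n$. The last term of (9) is therefore

$$\frac{V(1-\vartheta)^2+4\sigma^2\delta_g^2\vartheta^2}{4np_n}+o(n^{-1/2})\le\frac{V_L}{4np_n}+o(n^{-1/2}).$$

Also $\Gamma=p_n/2+o(n^{-1/2})$. For $k\le m$ we have $\sum_i(g_{i+n-k}-g_i)^2=k\delta_g^2+O(k^2/n)$, and the terms $k\delta_g^2$ cancel in $b$. Thus $b=O(m^2/n^2)$ and $nb^2=O(n^{-3/5})$. Substituting the value of $p_n$ gives (5). ∎

We turn to random designs. Let $\|\cdot\|$ be the $L^2$ norm for the uniform law on $\Omega$. For a symmetric function $w(x,y)$, define

$$Tp(x)=E\{w(x,X_2)p(X_2)\},\qquad B(p,u)=E[w_{12}\,u(X_1)\{p(X_1)-p(X_2)\}].$$

The form $B$ is symmetric. Put

$$\alpha=\sup_{\|p\|_r\le1}\|Tp-p\|,\qquad\beta=\sup_{\|p\|_r\le1}|B(p,p)|,\qquad\gamma^2=Ew_{12}^2,\qquad \mathcal E=\alpha^2+n\beta^2+\frac{\gamma^2}n.$$

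**Lemma 5.1.** *If $Ew_{12}=1$, then $c\min(\mathcal E,n)\le R(w)\le C\mathcal E$ for both definitions in* (7).

*Proof.* For $\lambda\in\{0,1\}$, let $U$ be the U-statistic with kernel $H=w_{12}\{(Y_1-Y_2)^2/2-\lambda\sigma^2\}$. Put $a=T1$, $\ell=ga-Tg$ and $q=g^2a-2gTg+T(g^2)$. Then

$$2E(H\mid X_1,\epsilon_1)=(\epsilon_1^2-\sigma^2)a+2\epsilon_1\ell+q+2(1-\lambda)\sigma^2a.$$

Here $Ea=1$ and $E\ell=0$. Let $H_2$ be the degenerate part of $H$. Hoeffding's decomposition shows that $D_g=nE\{U-(1-\lambda)\sigma^2\}^2-V$ equals

$$nB(g,g)^2+E\{(\epsilon^2-\sigma^2)(a-1)+2\epsilon\ell\}^2+\mathrm{var}\{q+2(1-\lambda)\sigma^2a\}+\frac{2EH_2^2}{n-1}. \tag{10}$$

We have $\sigma^4\gamma^2\le EH_2^2\le C\gamma^2$, where the lower bound follows by correlating $H_2$ with $w_{12}\epsilon_1\epsilon_2$. Moreover,

$$\ell=g(a-1)-(Tg-g),\qquad q=g^2(a-1)-2g(Tg-g)+\{T(g^2)-g^2\}.$$

Hence $D=\sup_gD_g\le C\mathcal E$.

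Conversely, all terms in (10) are nonnegative. Taking $g=0$ gives $\|a-1\|^2\le CD$. The triangle inequality then gives $\|\ell\|^2\le CD$ for every $g\in\mathcal G$, and so $\alpha^2\le CD$. Thus $D\asymp\mathcal E$.

For $M_0$, take $\lambda=0$, so that $R=D/V$. For $M_1$, take $\lambda=1$, so that $R=(D/V-\delta)/(1+\delta)$ with

$$\delta=\mathrm{var}\Big(\frac W{EW}\Big)\le\frac{4\|a-1\|^2}n+\frac{2\gamma^2}{n(n-1)}\le\frac{CD}n.$$

The lemma follows. ∎

All the rates in question are $o(n)$, so it suffices to bound $\mathcal E$. In upper bounds we may use unnormalized weights with $\alpha\to0$. Indeed, $|Ew_{12}-1|\le\alpha$, so normalizing increases $\mathcal E$ by at most a constant factor.

In lower bounds we assume $Ew_{12}=1$. Averaging $w$ over the symmetries of $\Omega$ increases $\alpha,\beta,\gamma$ by at most a constant factor. We may thus take $w$ even in each coordinate on the cube, and radial on the ball.

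The next lemma removes the long lags. Put $Z=X_1-X_2$. For $\psi(z)=\int e^{-i\eta\cdot z}\check\psi(\eta)\,d\eta$, put $[\psi]=\int|\check\psi(\eta)|(1+|\eta|)^{2r}d\eta$.

**Lemma 5.2.** *For lag weights and complex-valued $u,\psi$:*

(a) $|E[w(Z)u(X_1)\{\psi(Z)-\psi(0)\}]|\le C\beta[\psi]\|u\|_r$.

(b) $\|E\{(w\psi)(\cdot-X_2)\}-\psi(0)\|\le C\alpha[\psi]$.

*Proof.* Polarization gives $|B(p,u)|\le C\beta\|p\|_r\|u\|_r$. For $e_\eta(x)=e^{i\eta\cdot x}$ we have $\|e_\eta\|_r\le C(1+|\eta|)^r$, and

$$B(e_\eta,ue_{-\eta})=E\{w(Z)u(X_1)(1-e^{-i\eta\cdot Z})\},$$

$$e_{-\eta}(x)(Te_\eta-e_\eta)(x)=E\{w(x-X_2)e^{-i\eta\cdot(x-X_2)}\}-1.$$

Integrate both identities against $\check\psi$. ∎

Fix a smooth radial $\chi$ supported in $|z|<1/4$ with $\chi(0)=1$, and put $v=\chi w/|\Omega|$. The density of $Z$ is bounded below on the support of $\chi$. This fact and Lemma 5.2(b) give

$$\int v^2\le C\gamma^2,\qquad\|v*1_\Omega-1\|\le C\alpha. \tag{11}$$

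We will use the following implication twice. It follows by taking $h=n^{-2/(2s+d)}$:

$$1\le C(\beta h^{-s}+\gamma h^{d/2})\ \text{ for all }0<h\le1\quad\Longrightarrow\quad\mathcal E\ge c\rho_n(s). \tag{12}$$

Apply Lemma 5.2(a) with $u=1$ and $\psi=\chi(\cdot/h)$. Then $[\psi]\le Ch^{-2r}$ and $|E\{w(Z)\psi(Z)\}|\le C\gamma h^{d/2}$. By (12), on both regions,

$$\mathcal E\ge c\rho_n(2r). \tag{13}$$

For upper bounds we use a standard decomposition. A function with $\|p\|_r\le1$ extends to a compactly supported Hölder function on $\mathbb R^d$ (Stein, 1970, Ch. VI). Taking differences of successive mollifications by a kernel of high order gives

$$p=\sum_{j\ge0}p_j,\qquad\sup|\partial^\iota p_j|\le C_\iota2^{j(|\iota|-r)}\ \text{ for every multi-index }\iota, \tag{14}$$

with all $p_j$ supported in one fixed compact set.

**Proof of Theorem 3.2.** *Lower bound.* For $x\in[0,1/2]^d$, the evenness of $v$ gives

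$$(v*1_\Omega)(x)=\int v(z)\prod_i\frac{1+1(|z_i|\le x_i)}2\,dz.$$

For $x\in[0,1/4]^d$ and $S\subset\{1,\dots,d\}$, let $x^S$ be obtained by adding $1/4$ to each coordinate outside $S$. Then

$$G(x):=2^d\int_{\prod_i[0,x_i]}v=\sum_S2^{|S|}(-1)^{d-|S|}(v*1_\Omega)(x^S).$$

The coefficients sum to one. By (11), the norm of $1-G$ in $L^2([0,1/4]^d)$ is therefore at most $C\alpha$.

Let $\omega_k=4\pi(k-1/2)$ for $k\ge1$. Each of the systems $\sqrt8\sin\omega_kt$ and $\sqrt8\cos\omega_kt$ is an orthonormal basis of $L^2[0,1/4]$. Let $v_{\mathbf k}$ be the tensor cosine coefficients of $v$, and put $P_{\mathbf k}=\prod_i\omega_{k_i}$. The tensor sine coefficients of $1-G$ are $(8^{d/2}-2^dv_{\mathbf k})/P_{\mathbf k}$. Hence

$$C\mathcal E\ge\sum_{\mathbf k}\Big\{\frac{(8^{d/2}-2^dv_{\mathbf k})^2}{P_{\mathbf k}^2}+\frac{(2^dv_{\mathbf k})^2}n\Big\}\ge\sum_{\mathbf k}\frac{8^d}{P_{\mathbf k}^2+n}.$$

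This coordinatewise minimization is the one used by Watson and Leadbetter (1963) for density estimation. The number of $\mathbf k$ with $\prod k_i\le\sqrt n$ is at least $c\sqrt n(\log n)^{d-1}$. Together with (13), this proves the lower bound.

*Upper bound.* The Hölder classes are nested up to constants, and $\rho_n(3d/2)=n^{-1/2}$. We may therefore assume $r\le3d/4$.

For $k\ge1$, the function $\Delta_k$ is supported in $|t|\le2^{1-k}$ and annihilates polynomials of degree $M+1$ on each half-line. Thus

$$|\hat\Delta_k(\xi)|\le C\min(2^{-k}|\xi|,\,2^k/|\xi|)^M\quad(k\ge1),\qquad|\hat\Delta_0(\xi)|\le C(1+|\xi|)^{-M}. \tag{15}$$

Consequently $\sum_{\mathbf k}|\hat\Delta_{\mathbf k}|\le C$ and $\sum_{\mathbf k}\hat\Delta_{\mathbf k}=1$. Put $\mu=1-\hat w=\sum_{\mathbf k\notin\Lambda}\hat\Delta_{\mathbf k}$. We bound $\gamma$, $\alpha$ and $\beta$ in turn.

(i) Since $\hat w$ is bounded, Plancherel's theorem gives

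$$\gamma^2\le C\int|\hat w|\le C\sum_{\mathbf k\in\Lambda}2^{|\mathbf k|}\le C(2^{dJ}+Q^{d-1}2^Q)\le C\{2^{dJ}+\sqrt n(\log n)^{d-1}\}.$$

Note that $2^{dJ}/n\asymp\rho_n(2r)$.

(ii) Let $\|p\|_r\le1$, $f=p1_\Omega$ and $\theta=\min(1,2r/d)$. Put $D_0=[-1,1]$, $D_l=\{2^{l-1}<|\xi|\le2^l\}$ for $l\ge1$, and $D_{\mathbf l}=\prod_iD_{l_i}$. We claim that

$$\int_{D_{\mathbf l}}|\hat f|^2\le C2^{-\theta|\mathbf l|}. \tag{16}$$

In each coordinate with $l_i\ge1$, apply to $f$ the $M$th difference with step $2^{-l_i}$. The Fourier multiplier of this operation is bounded away from zero in modulus on $D_{\mathbf l}$. The resulting function is bounded and supported in a fixed compact set.

For $x$ in that set, let $S(x)$ contain the coordinates for which $l_i=0$ or $x_i$ is within $M2^{-l_i}$ of $\{0,1\}$. The set where $S(x)=S$ has measure at most $C\prod_{i\in S}2^{-l_i}$. On it the differenced function is $O(2^{-rl_i})$ for every $i\notin S$, because the differences in coordinate $i$ do not cross the boundary. Since

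$$\sum_{i\in S}l_i+2r\max_{i\notin S}l_i\ge\theta|\mathbf l|,$$

with an empty maximum read as zero, (16) follows.

By (15), $|\hat\Delta_k|\le C2^{-M|k-l|}$ on $D_l$. As $M>\theta$, (16) yields $\int|\hat\Delta_{\mathbf k}||\hat f|^2\le C2^{-\theta|\mathbf k|}$. Since $\mu$ is bounded,

$$\|Tp-p\|^2\le C\int|\mu||\hat f|^2\le C\sum_{|\mathbf k|>Q}2^{-\theta|\mathbf k|}\le CQ^{d-1}2^{-\theta Q}.$$

If $\theta=1$, this is at most $Cn^{-1/2}(\log n)^{d-1}$. Otherwise it is at most $CJ^{d-1}2^{-2rJ+J/8}\le C2^{-2rJ+dJ/2}\le C\rho_n(2r)$. In both cases $\alpha\to0$.

(iii) The form $P(p,u)=\int_\Omega u(p-Tp)$ is symmetric, and $B(g,g)=P(g,g)-P(1,g^2)$. It therefore suffices to bound $\sum_{j\le l}|P(p_j,u_l)|$ for two decompositions (14). Expanding $1_\Omega(y)=\prod_i\{1-1(y_i\notin[0,1])\}$ gives

$$P(p_j,u_l)=\sum_S(-1)^{|S|}\sum_{\mathbf k\notin\Lambda}I_{S,\mathbf k},$$

$$I_{S,\mathbf k}=\int_\Omega u_l(x)\int\Delta_{\mathbf k}(x-y)p_j(y)\prod_{i\in S}1(y_i\notin[0,1])\,dy\,dx.$$

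First let $S=\emptyset$. Every $\mathbf k\notin\Lambda$ has some $k_i>J$, so (15) gives $|\mu(\xi)|\le C\min(1,2^{-J}|\xi|)^M$. By Plancherel's theorem,

$$\Big|\sum_{\mathbf k\notin\Lambda}I_{\emptyset,\mathbf k}\Big|\le C2^{-(j+l)r}\min(1,2^{j-J})^M.$$

The sum over $j\le l$ is at most $C2^{-2rJ}$.

Now let $S\ne\emptyset$, and put $z=x-y$. For $i\in S$, on the part $y_i<0$ substitute $x_i=\lambda_iz_i$ and $y_i=(\lambda_i-1)z_i$, with $0<\lambda_i<1$ and $z_i>0$. The Jacobian is $z_i$. Treat the part $y_i>1$ by reflection. For $i\notin S$, keep $x_i$ and $z_i$ as variables. This gives

$$|I_{S,\mathbf k}|\le C2^{-(j+l)r}\prod_{i\in S}2^{-k_i}.$$

Each $z_i$-derivative of $u_l(x)p_j(y)$ costs a factor $C2^l$, and only $C2^j$ if $i\notin S$. Put $k^*=\max_ik_i$ and $k^\circ=\max_{i\notin S}k_i$. Taylor's formula in one coordinate, with the vanishing moments on half-lines, improves the last bound by either of the factors $2^{-M(k^*-l)_+}$ and $2^{-M(k^\circ-j)_+}$. We use their geometric mean. Since $M/2>r$,

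$$\sum_{j\le l}|I_{S,\mathbf k}|\le C2^{-rk^*-rk^\circ}\prod_{i\in S}2^{-k_i}\le C2^{-(r/d+\kappa)|\mathbf k|}.$$

Here $\kappa=\min\{1,r/(d-1)\}$, with $\kappa=1$ if $d=1$, and we have used that at most $d-1$ coordinates lie outside $S$.

From $r\le3d/4$ we get $d\kappa\ge r\{1+1/(3d)\}$, and hence $(d-1/8)(r/d+\kappa)>2r$. The sum over $|\mathbf k|>Q$ is thus at most $C2^{-2rJ}$. We conclude that $n\beta^2\le Cn2^{-4rJ}\le C\rho_n(2r)$. Steps (i)–(iii) prove the upper bound. ∎

For the ball we need test functions that are singular at the boundary. For complex $\nu$ with $\mathrm{Re}\,\nu>-1$, put

$$F_\nu(x)=(1-|x|^2)^\nu1(|x|<1),\qquad G_\nu(t)=\int_\Omega F_\nu(y+z)\,dy\quad(|z|=t),$$

$$A_\nu(t)=|S^{d-2}|\int_{t/2}^1(2t\varsigma-t^2)^\nu\,\varsigma(1-\varsigma^2)^{(d-3)/2}d\varsigma\qquad(0<t\le1).$$

Suppose that $\nu$ runs over a fixed vertical line. Call a number *tame* if it is bounded by a polynomial in $|\mathrm{Im}\,\nu|$. Call a smooth function on $[0,1]$ tame if each of its $C^m$ norms is tame.

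**Lemma 5.3.** *Let $\Omega$ be the unit ball, $d\ge2$.*

(a) *We have $G_\nu(0)-G_\nu(t)=\int_0^tA_\nu$. If $\mathrm{Re}\,\nu>1$, then also $\int z\cdot\nabla F_\nu(x)1_\Omega(x-z)\,dx=-|z|A_\nu(|z|)$.*

(b) *Fix a smooth $\phi$ on $[0,1]$, an integer $N\ge1$, and a vertical line in $\mathrm{Re}\,\nu>-1$. There are tame numbers $\lambda_k(\nu)$ and a tame function $R_\nu$, continuous in $\nu$, such that*

$$t^\nu\phi(t)=\sum_{k<N}\lambda_k(\nu)A_{\nu+k}(t)+t^{\nu+N}R_\nu(t).$$

*Proof.* If $\mathrm{Re}\,\nu>1$, then $F_\nu$ is $C^1$ on $\mathbb R^d$. The divergence theorem gives

$$\int_\Omega\nabla F_\nu(y+z)\,dy=\int_{S^{d-1}}F_\nu(\omega+z)\,\omega\,d\omega.$$

With $\varsigma=-\omega\cdot z/t$ we have $1-|\omega+z|^2=2t\varsigma-t^2$. Hence $G_\nu'=-A_\nu$, which proves (a) in this range. The first identity extends to $\mathrm{Re}\,\nu>-1$ by analytic continuation.

For (b), substitute $\varsigma=t/2+y(1-t/2)$. Then $A_\nu(t)=t^\nu H_\nu(t)$, where

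$$H_\nu(t)=|S^{d-2}|\,2^\nu(1-t/2)^{\nu+(d-1)/2}\int_0^1y^\nu(1-y)^{(d-3)/2}\,\varsigma(1+\varsigma)^{(d-3)/2}dy.$$

This function is tame. Its value at zero is

$$H_\nu(0)=|S^{d-2}|\,2^{\nu-1}\frac{\Gamma(\nu/2+1)\,\Gamma((d-1)/2)}{\Gamma((\nu+d+1)/2)}\ne0,$$

so $1/H_\nu(0)$ is tame by Stirling's formula. Starting from $\phi_0=\phi$, define

$$\lambda_k=\frac{\phi_k(0)}{H_{\nu+k}(0)},\qquad\phi_{k+1}(t)=\frac{\phi_k(t)-\lambda_kH_{\nu+k}(t)}t.$$

Each step preserves tameness, and $R_\nu=\phi_N$ has the required property. ∎

**Proof of Theorem 3.3.** *Lower bound.* Write $t=|z|$, and fix an integer $N>2r+d$. Take a smooth $u$ supported in $|x|<1/2$ with $Eu(X_1)=1$. Lemma 5.2(a) with $\psi=\chi f$ gives $|\int vf|\le C\beta\|\chi f\|_{C^N}$ whenever $f(0)=0$. In particular, if $R_\nu$ is tame and $\mathrm{Re}\,\nu>-1$, then

$$\Big|\int v(z)\,t^{\nu+1+N}R_\nu(t)\,dz\Big|\le\beta\times(\text{a tame number}). \tag{17}$$

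Fix a smooth $\Psi$ that vanishes on $[0,1/2]$ and equals one on $[1,\infty)$. For each $b>0$, the function $x\mapsto e^{-bx}\Psi(e^x)$ is a Schwartz function. Hence there is a Schwartz function $\Psi_b$ such that

$$\Psi(t/h)=\int\Psi_b(\tau)(t/h)^{b+i\tau}d\tau. \tag{18}$$

By (11), for $0<h\le1$,

$$\int|v(z)||1-\Psi(t/h)|\,dz\le C\gamma h^{d/2}. \tag{19}$$

We first prove the bound that comes from the bias. Let $\phi(t)=G_0(t)/|\Omega|$, the fraction of $\Omega$ covered by a translate at distance $t$. It is smooth on $[0,1]$, since $G_0'=-H_0$. Lemma 5.2(a) with $u=1$ and $\psi=\chi$ gives $|\int v\phi-1|\le C\beta$.

Let $\mathrm{Re}\,\nu=r+1$. On $\Omega$,

$$\partial_jF_{\nu+k}(x)=-2(\nu+k)x_j(1-|x|^2)^{\nu+k-1},$$

and the Hölder norm $\|\partial_jF_{\nu+k}\|_r$ is tame. By Lemma 5.3(a),

$$\int v(z)\,tA_{\nu+k}(t)\,dz=-|\Omega|\sum_{j=1}^dE\{w(Z)\,\partial_jF_{\nu+k}(X_1)\,\chi(Z)Z_j\}.$$

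By Lemma 5.2(a), this is at most $\beta$ times a tame number in modulus. Lemma 5.3(b) and (17) give the same kind of bound for $\int v\,t^{\nu+1}\phi$. Now (18) with $b=r+2$ yields

$$\Big|\int v\,\phi\,\Psi(t/h)\,dz\Big|\le C\beta h^{-r-2}.$$

With (19), we obtain $1\le C(\beta h^{-r-2}+\gamma h^{d/2})$. By (12) and (13), $\mathcal E\ge c\rho_n(s)$.

We next prove the bound that comes from the variance. Since $v*1_\Omega=\int v$ on $|x|<3/4$, (11) gives $|\int v-1|\le C\alpha$. The radial function $e=\int v-v*1_\Omega$ therefore satisfies $\|e\|\le C\alpha$. Let $\nu=-1/2+i\tau$. By Lemma 5.3(a) and the substitution $y=1-|x|^2$,

$$\int v(z)\Big(\int_0^tA_{\nu+k}\Big)dz=\int_\Omega F_{\nu+k}\,e=\frac{|S^{d-1}|}2\int_0^1y^{-1/2+i\tau}\,y^k(1-y)^{d/2-1}e(\sqrt{1-y})\,dy.$$

Apply Plancherel's theorem in the variable $\log y$. Because $d\ge2$, the last expression has norm at most $C\|e\|\le C\alpha$ in $L^2(d\tau)$.

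Integrating Lemma 5.3(b) with $\phi=1$ gives

$$\frac{t^{\nu+1}}{\nu+1}=\sum_{k<N}\lambda_k(\nu)\int_0^tA_{\nu+k}+t^{\nu+1+N}\int_0^1y^{\nu+N}R_\nu(ty)\,dy.$$

The last integral is a tame function of $t$. Thus (17), (18) with $b=1/2$, and Cauchy–Schwarz in $\tau$ give

$$\Big|\int v\,\Psi(t/h)\,dz\Big|\le C(\alpha+\beta)h^{-1/2}.$$

With (19), we obtain $1\le C\{(\alpha+\beta)h^{-1/2}+\gamma h^{d/2}\}$. Taking $h=n^{-1/(d+1)}$ proves $\mathcal E\ge cn^{-1/(d+1)}$.

*Upper bound.* Scale the weights so that $k_h=w/|\Omega|$ integrates to one over $\mathbb R^d$. Its moments of orders $1,\dots,M$ vanish, and $\gamma^2\le Ch^{-d}$. For $\|p\|_r\le1$, the difference $Tp-p$ is $O(h^r)$ at distance more than $h$ from the boundary, and it is bounded elsewhere. Hence $\alpha^2\le C(h^{2r}+h)$.

We claim that $\beta\le Ch^s$. For $r\le1$ this is immediate from $B(p,p)=\frac12E[w_{12}\{p(X_1)-p(X_2)\}^2]$. For $r>1$, use (14) and the symmetry of $B$ to reduce to $B(p_j,p_l)$ with $j\le l$. We have

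$$|\Omega|B(p_j,p_l)=\int_\Omega p_l(p_j-k_h*p_j)-\int h^{-1}K(t/h)I(t)\,dt, \tag{20}$$

where

$$I(t)=\frac1{|S^{d-1}|}\int_{S^{d-1}}\int_{x\in\Omega,\ x+t\theta\notin\Omega}p_l(x)\{p_j(x)-p_j(x+t\theta)\}\,dx\,d\theta.$$

The first term of (20) is at most $C2^{-(j+l)r}\min(1,2^jh)^M$ in modulus.

For the second, write $x=\omega-\lambda t\theta$, where $\omega\in S^{d-1}$ is the point at which the ray from $x$ leaves the ball. The constraints become $0<\lambda<1$ and $\theta\cdot\omega>\lambda t/2$, and $dx=t(\theta\cdot\omega)\,d\omega\,d\lambda$. Next write $\theta=\omega\cos\varphi+\omega'\sin\varphi$, where $\omega'$ is a unit vector orthogonal to $\omega$ and $\varphi=y\arccos(\lambda t/2)$ with $0<y<1$.

The variables $(\omega,\omega',\lambda,y)$ range over a set that does not depend on $t$. Their Jacobian is $t\arccos(\lambda t/2)\cos\varphi\sin^{d-2}\varphi$. This Jacobian divided by $t$, as well as $x$ and $\theta$, has uniformly bounded $t$-derivatives of each order on $[0,1]$. Finally,

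$$p_j(x)-p_j(x+t\theta)=-t\int_0^1\theta\cdot\nabla p_j(x+\tau t\theta)\,d\tau.$$

It follows that $I(t)=t^2\tilde I(t)$ with $|\tilde I^{(m)}|\le C2^{-(j+l)r}2^j2^{lm}$ for $0\le m\le M$. The moment conditions on $K$ now bound the second term of (20) by $C2^{-(j+l)r}2^jh^2\min(1,2^lh)^M$. Summing over $j\le l$, with $r>1$ and $M>2r$, gives $\beta\le C(h^{2r}+h^{r+2})$. This proves the claim.

Since $h^{2r}\le nh^{4r}+n^{-1}$, we have

$$\mathcal E\le C\{h+nh^{2s}+(nh^d)^{-1}\}.$$

For the stated $h$ the last term dominates, and it equals $\max\{\rho_n(s),n^{-1/(d+1)}\}$. ∎

**Proof of Corollary 3.4.** The thresholds and the MSE rate follow from the two theorems, since $\rho_n(s)\to0$ exactly when $s>d/2$. If $R(w)\to0$, then $\mathcal E\to0$ by Lemma 5.1. Take $\lambda=1$ in the proof of that lemma. The decomposition behind (10) gives

$$E\Big\{U-\frac1n\sum_i(\epsilon_i^2-\sigma^2)\Big\}^2=\frac{D_g}n=o(n^{-1}).$$

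Also $W/EW\to1$ in probability and $\tilde\sigma_w^2-\sigma^2=U\,EW/W$. The representation follows. ∎

**Proof of Proposition 4.1.** Rescale so that $\int F=1$ and $F$ is supported in $[-1,1]^d$. The normalized weight is $c_hh^{-d}F(z/h)$ with $c_h\to1$, so $\gamma^2\ge ch^{-d}$. Let $F_1$ be the first marginal of $F$, which is even. Let $p(x)=x_1$. Consider points with $x_1=th$, $0<t<1$, and the remaining coordinates $x'$ in $[1/4,3/4]^{d-1}$. There

$$T1=c_h\int_{-1}^tF_1,\qquad pT1-Tp=c_hh\,\Phi(t),\qquad\Phi(t)=\int_{-1}^tyF_1(y)\,dy.$$

The first integral tends to $1/2$ as $t\to0$, so $\alpha^2\ge ch$.

The function $\Phi$ does not vanish identically on $(0,1)$. Choose a smooth $\phi$ supported in $(0,1)$ with $\int\phi\Phi\ne0$, and a smooth $\phi_0$ supported in $[1/4,3/4]^{d-1}$ with integral one. For $u(x)=h^r\phi(x_1/h)\phi_0(x')$ we have $\|u\|_r\le C$ and $|B(p,u)|\ge ch^{r+2}$. Thus

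$$\mathcal E\ge c\{h+nh^{2r+4}+(nh^d)^{-1}\}.$$

Minimize over $h$, and combine with (13) and Lemma 5.1. ∎

**Proof of Proposition 4.2.** Let $m$ be the degree, and scale $\Pi$ so that $T$ is the projection. Then $T1=1$, $B(p,p)=\|p-Tp\|^2$ and $\gamma^2=\binom{m+d}d$. Jackson's theorem gives $\alpha\le Cm^{-r}$, and so $\beta\le Cm^{-2r}$. Therefore

$$\mathcal E\le C(m^{-2r}+nm^{-4r}+m^d/n)\le C\rho_n(2r),$$

and Lemma 5.1 applies. ∎

## References

Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Dette, H., Munk, A., Wagner, T. (1998). Estimating the variance in nonparametric regression – what is a reasonable choice? *J. Roy. Statist. Soc. B* 60:751–764.

Dobriban, E., Mukherjee, R., Robins, J. M., Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

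Giné, E., Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* 14:47–61.

Hall, P., Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* 77:415–419.

Hao, N., Niu, Y. S., Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Statist.* 17. arXiv:2108.09431.

Müller, U., Schick, A., Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* 37:179–188.

Rice, J. A. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12:1215–1230.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2:335–421.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48:3589–3618.

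Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4:240–243.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton: Princeton University Press.

Tong, T., Liu, A., Wang, Y. (2008). Relative errors of difference-based variance estimators in nonparametric regression. *Commun. Statist. Theor. Meth.* 37:2890–2902.

Tong, T., Ma, Y., Wang, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* 19:1839–1854.

Tong, T., Wang, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika* 92:821–830.

Watson, G. S., Leadbetter, M. R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34:480–491.
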